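# Decision making from sampled constraints: a short proof of the scenario bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a decision must meet constraints that depend on an uncertain parameter, one can draw $N$ independent instances of the parameter and enforce only these. For convex programs in $n$ variables whose sampled version always has a unique solution, Campi and Calafiore gave an explicit $N$ for which, with confidence $1-\beta$, this solution violates a new constraint with probability at most $\epsilon$.

We prove their theorem in a few lines, with the same assumptions (including measurability) and the same constants. By Helly's theorem, at least a fraction $2^{-(n+1)}$ of all subsets of the sample reproduce the solution. Summing over all subsets then bounds the probability of failure by $2^{n+1}(1-\epsilon/2)^N$. The proof needs no theory of support constraints and no estimate of binomial coefficients. We also recover the authors' finer bound and, under their hypotheses, their extension to programs without a unique solution.

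**Keywords:** Convex optimization, scenario approach, sample complexity, Helly's theorem, double counting.

## 1 Introduction

This paper concerns decisions $x$ that are subject to convex constraints depending on an uncertain parameter $\delta\in\Delta$. Let $\mathcal X\subseteq R^n$, $n\ge1$, be closed and convex, and let $f:\mathcal X\times\Delta\to R$ be convex in $x$ for each $\delta$. Protection against every value of $\delta$ leads to the robust convex program

$$\text{RCP}:\ \min_{x\in\mathcal X}c^Tx\quad\text{subject to } f(x,\delta)\le0,\ \ \forall\delta\in\Delta. \tag{1}$$

If $\Delta$ carries a probability Prob and a risk $\epsilon$ is tolerated, one obtains instead the chance-constrained program

$$\text{PCP}(\epsilon):\ \min_{x\in\mathcal X}c^Tx\quad\text{subject to } \text{Prob}\{f(x,\delta)>0\}\le\epsilon. \tag{2}$$

Both are hard in general. The scenario approach of (G. Calafiore and M.C. Campi 2005) retains only $N$ randomly drawn constraints of (1). Theorem 1 of (M.C. Campi and G. Calafiore 2004) tells how large $N$ should be for the resulting decision to be feasible for (2) with high confidence. That theorem is our subject.

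### 1.1 Earlier proofs and a shorter route

The original proof has four stages. Helly's theorem is applied within an auxiliary hyperplane to show that at most $n$ constraints are *support constraints*, whose removal lowers the cost. Constraints are then eliminated one by one until $n$ remain. A union bound in the style of (S. Floyd and M. Warmuth 1995) gives the estimate $\binom Nn(1-\epsilon)^{N-n}$. Finally, a chain of inequalities turns this estimate into a sample size.

Sharper results came later. The exact worst-case probability of failure was found in (M.C. Campi and S. Garatti 2008), through a moment problem and a separate treatment of degenerate programs; see (G. Calafiore 2010, G. Calafiore 2026) for extensions. Elementary arguments are available for decision rules that are assumed to admit a stable compression. The proof in (O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy 2020) divides the sample into blocks, while those in (G.O. Berger 2025) and (D. Paccagnan and M. Tirlea 2026) compare compression sets across sample sizes.

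Here we keep $N$ fixed and ask the following question:

> How many of the $2^N$ subsets of the sampled constraints return the same solution as the whole sample?

Helly's theorem shows at once that there are at least $2^{N-n-1}$. On the other hand, a given subset is unlikely to return an unreliable solution that satisfies all the constraints left out. The binomial theorem combines these two facts into the result. The precedents of this argument are discussed in Remark 2.

## 2 The scenario program and its guarantee

We use the terminology of Campi and Calafiore.

**Definition 1 (Violation probability).** For $x\in\mathcal X$, put $V(x)\doteq\text{Prob}\{\delta\in\Delta: f(x,\delta)>0\}$. A point with $V(x)\le\epsilon$ is called *$\epsilon$-level robustly feasible*. ⋆

**Definition 2 (Scenario program).** Given a multi-sample $\delta^{(1)},\dots,\delta^{(N)}$ of independent scenarios with common law Prob, the scenario program is

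$$\text{RCP}_N:\ \min_{x\in\mathcal X}c^Tx\quad\text{subject to } f(x,\delta^{(i)})\le0,\ \ i=1,\dots,N. \tag{3}$$

For a nonempty $J\subseteq\{1,\dots,N\}$, the program that retains only the constraints with $i\in J$ is denoted by $\text{RCP}_J$. ⋆

**Assumption 1.** *Whatever the multi-sample, (3) has exactly one optimal solution $\hat x_N$.* ⋆

This is the assumption of the original theorem, and it is lifted in Appendix A. It implies that each $\text{RCP}_J$ has exactly one optimal solution $\hat x_J$, because repeating a scenario turns $\text{RCP}_J$ into an instance of (3). As in the original paper, the events and variables defined from these solutions are assumed throughout to be measurable.

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon,\beta\in(0,1)$. Then*

$$\text{Prob}^N\{V(\hat x_N)>\epsilon\}\le2^{n+1}\left(1-\frac\epsilon2\right)^N. \tag{4}$$

*In particular, $\hat x_N$ is $\epsilon$-level robustly feasible with probability at least $1-\beta$ whenever*

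$$N\ge N(\epsilon,\beta)\doteq\frac2\epsilon\ln\frac1\beta+2n+\frac{2n}\epsilon\ln\frac2\epsilon. \tag{5}$$

⋆

The second assertion is the theorem of Campi and Calafiore. The proof is given in Section 3.

### 2.1 Discussion of the result

*Remark 1 (Sample complexity).* By (4), it is already enough that

$$N\ge\frac2\epsilon\left(\ln\frac1\beta+(n+1)\ln2\right), \tag{6}$$

so the factor $\ln(2/\epsilon)$ in (5) is superfluous. That fact is known, and the exact bound in (M.C. Campi and S. Garatti 2008) is smaller than (4). Our contribution is the proof. ⋆

*Remark 2 (Origin of the ideas).* The estimate (7) below, for one fixed subset, is the basic step of sample compression and also occurs in the original proof. Applying Helly's theorem to sets of cheaper points is standard, see (N. Amenta 1994). Using the chance that a random subset retains a small defining set is the technique of (K.L. Clarkson and P.W. Shor 1989).

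The closest earlier proof is that of (O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy 2020), where half of the sample reproduces the solution and the other half tests it. Starting from a stable compression scheme of size $k$, these authors form $2k$ blocks and take a union bound over the choices of $k$ blocks. They obtain the sample size $\frac2\epsilon\ln\frac1\beta+2k+\frac{2k}\epsilon\ln4$. Once a scheme with $k=n$ is supplied, this gives (5) for $\epsilon\le1/2$. Summing over all subsets dispenses with the scheme, the blocks and the rounding of block sizes, and it covers every $\epsilon$. ⋆

*Remark 3 (Why support constraints are not needed).* Helly's theorem directly provides $n+1$ constraints that determine the solution. The geometric work in the original proof lowers this number to $n$, and the union bound needs that gain. Indeed, for $n=1$, fixed $\beta$ and $N=\lceil N(\epsilon,\beta)\rceil$, the quantity $\binom N{n+1}(1-\epsilon)^{N-n-1}$ diverges as $\epsilon\to0$. In our count the extra constraint costs only a factor 2, which (5) absorbs. ⋆

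## 3 Preliminaries and proof of Theorem 1

### 3.1 Preliminaries

The only result we quote is the following, see Theorem 21.6 in (R.T. Rockafellar 1970). Section 3.3 shows how to avoid quoting even this.

**Lemma 1 (Helly).** *If finitely many convex subsets of $R^n$, not necessarily closed, have no common point, then some $n+1$ or fewer of them have no common point.* ⋆

### 3.2 Proof of Theorem 1

Let $B\doteq\{V(\hat x_N)>\epsilon\}$ and, for each nonempty $J\subseteq\{1,\dots,N\}$, let

$$E_J\doteq\{V(\hat x_J)>\epsilon\ \text{ and }\ f(\hat x_J,\delta^{(i)})\le0\text{ for all }i\notin J\}.$$

Given the scenarios in $J$, the point $\hat x_J$ is fixed, and it satisfies each of the other constraints independently with probability $1-V(\hat x_J)$. Hence

$$\text{Prob}^N(E_J)\le(1-\epsilon)^{N-|J|}. \tag{7}$$

Now fix a multi-sample in $B$. Since $\hat x_N$ is optimal, the convex sets

$$C_i\doteq\{x\in\mathcal X:\ f(x,\delta^{(i)})\le0,\ \ c^Tx<c^T\hat x_N\},\qquad i=1,\dots,N,$$

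have no common point. By Helly's theorem, $\bigcap_{i\in I}C_i=\emptyset$ for some nonempty $I$ with $|I|\le n+1$. For every $J\supseteq I$, the point $\hat x_N$ is feasible for $\text{RCP}_J$ and no cheaper point is, so $\hat x_J=\hat x_N$. Thus every multi-sample in $B$ belongs to at least $2^{N-n-1}$ of the events $E_J$, and

$$2^{N-n-1}\,\text{Prob}^N(B)\ \le\ \sum_J\text{Prob}^N(E_J)\ \le\ \sum_J(1-\epsilon)^{N-|J|}\ \le\ (2-\epsilon)^N, \tag{8}$$

where the last step is the binomial theorem. This is (4).

Finally, if (5) holds, then

$$\text{Prob}^N(B)\le2^{n+1}e^{-\epsilon N/2}\le2(\epsilon e^{-\epsilon})^n\beta\le\beta,$$

because $\epsilon e^{-\epsilon}\le1/e$. The proof is complete. ⋆

### 3.3 The finer bound

This subsection is not needed for Theorem 1. In their formula (11), Campi and Calafiore also give the sufficient condition

$$N\ge\frac1{1-\gamma}\left(\frac1\epsilon\ln\frac1\beta+n+\frac n\epsilon\ln\frac1{\gamma\epsilon}+\frac1\epsilon\ln\frac{(n/e)^n}{n!}\right), \tag{9}$$

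with $\gamma\in(0,1)$ arbitrary. To recover it, we replace Helly's theorem with the argument by which (J. Radon 1921) proved it. This yields the known bound $n$ on the size of $I$. Used in Section 3.2, it also makes the proof of Theorem 1 independent of any quoted result.

**Lemma 2.** *The sets $C_i$ of Section 3.2 satisfy $\bigcap_{i\in I}C_i=\emptyset$ for some nonempty $I$ with $|I|\le n$.* ⋆

**Proof.** Place the origin at $\hat x_N$. Take a minimal nonempty $I$ with empty intersection, and suppose that $|I|>n$. For each $i\in I$ choose $y_i\in\bigcap_{j\in I\setminus\{i\}}C_j$. These vectors are linearly dependent. Separating the coefficients of a dependence by sign and rescaling, we get

$$z\doteq\sum_{i\in P}a_iy_i=\sum_{i\in Q}a_iy_i,$$

where $P,Q\subseteq I$ are disjoint, $P\neq\emptyset$, and the $a_i$ are positive with total sum 1 (an empty sum is zero). The first expression gives $c^Tz<0$.

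For any $j\in I$, one of the two expressions omits $y_j$. It exhibits $z$ as a convex combination of the origin and of points $y_i$ with $i\ne j$, all of which lie in $\mathcal X$ and satisfy the $j$-th constraint. Hence $z\in C_j$ for all $j\in I$, a contradiction. ⋆

**Theorem 2.** *Under Assumption 1, for all $\epsilon,\beta,\gamma\in(0,1)$,*

$$\text{Prob}^N\{V(\hat x_N)>\epsilon\}\le\gamma^{-n}\big(1-(1-\gamma)\epsilon\big)^N, \tag{10}$$

*and the right-hand side is at most $\beta$ when (9) holds.* ⋆

**Proof.** Repeat the count (8), giving $J$ the weight $\gamma^{|J|}(1-\gamma)^{N-|J|}$. The supersets of the set $I$ in Lemma 2 have total weight $\gamma^{|I|}\ge\gamma^n$, so

$$\gamma^n\,\text{Prob}^N(B)\le\sum_J\gamma^{|J|}\big((1-\gamma)(1-\epsilon)\big)^{N-|J|}\le\big(1-(1-\gamma)\epsilon\big)^N.$$

This is (10). Condition (9) can be rewritten as

$$(1-\gamma)\epsilon N\ge\ln\frac1\beta+n\ln\frac1\gamma+n(\epsilon-1-\ln\epsilon)+\ln\frac{n^n}{n!}.$$

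The last two terms are nonnegative, so the right-hand side of (10) is at most $\gamma^{-n}e^{-(1-\gamma)\epsilon N}\le\beta$. ⋆

## 4 A numerical example

The linear program studied in Section 4 of (M.C. Campi and G. Calafiore 2004) has $n=5$, $\epsilon=0.01$ and $\beta=0.001$. For these values, (5) prescribes 6690 scenarios. Condition (6) reads

$$N\ge200\,(\ln1000+6\ln2)\simeq2213.3,$$

so the argument of Section 3.2 gives the same guarantee with 2214 scenarios.

## A Programs without a unique solution

We now drop Assumption 1. A scenario program may have several optimal solutions, be infeasible, or fail to attain its infimum.

### A.1 Ties

Following Campi and Calafiore, we break ties by minimizing given convex functions $t_1,\dots,t_p$ in succession. These are chosen so that at most one point survives, as is the case for the coordinates $x_1,\dots,x_n$.

Put $t_0(x)\doteq c^Tx$, and write $y\prec x$ if $(t_0(y),\dots,t_p(y))$ is lexicographically smaller than $(t_0(x),\dots,t_p(x))$. The *solution* of a program, if there is one, is the feasible point that no feasible point precedes.

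For each $x$, the set $\{y:y\prec x\}$ is convex. To see this, let $y,y'\prec x$, and let $k$ be the first index at which $t_k(y)$ or $t_k(y')$ differs from $t_k(x)$. Both values are at most $t_k(x)$, and one is smaller. For $z=\lambda y+(1-\lambda)y'$ with $0<\lambda<1$, convexity gives $t_j(z)\le t_j(x)$ for $j<k$ and $t_k(z)<t_k(x)$. Hence $z\prec x$.

### A.2 Infeasibility and missing solutions

Let $B$ now be the event that $\hat x_N$ exists and $V(\hat x_N)>\epsilon$. Let $A$ be the event that $\text{RCP}_N$ is infeasible or has a solution. Part (b) below contains Theorem 3 of (M.C. Campi and G. Calafiore 2004), under the hypotheses made there.

**Theorem 3.** *Let ties be broken as in Section A.1, and let $\epsilon,\beta\in(0,1)$.*

*(a) We have $\text{Prob}^N(B)\le2^{n+1}(1-\epsilon/2)^N$.*

*(b) Suppose also that $\text{Prob}^N(A)>0$, and that adding a constraint to a program that has a solution always gives a program that is infeasible or has a solution. Then the same bound holds for $\text{Prob}^N(B\mid A)$.*

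*In both cases the bound is at most $\beta$ under (5) or (6).* ⋆

**Proof.** Include the existence of $\hat x_J$ in the definition of $E_J$. Existence depends only on the scenarios in $J$, so the conditioning that gave (7) now gives

$$\text{Prob}^N(E_J)\le q\,(1-\epsilon)^{N-|J|},\qquad q\doteq\max_{K\neq\emptyset}\ \text{Prob}^N\{\hat x_K\text{ exists}\}.$$

For a multi-sample in $B$, define $C_i$ with $x\prec\hat x_N$ in place of $c^Tx<c^T\hat x_N$. These sets are convex by Section A.1 and have no common point, so Helly's theorem provides $I$ as before. For $J\supseteq I$, the point $\hat x_N$ is feasible for $\text{RCP}_J$ and no feasible point precedes it. Thus $\hat x_J$ exists and equals $\hat x_N$. The count (8) yields

$$\text{Prob}^N(B)\le q\,2^{n+1}(1-\epsilon/2)^N,$$

and (a) follows from $q\le1$.

Under the hypotheses of (b), adding the missing constraints one at a time shows that $\{\hat x_K\text{ exists}\}\subseteq A$ for every nonempty $K$, since an infeasible program stays infeasible. Hence $q\le\text{Prob}^N(A)$, and division by $\text{Prob}^N(A)$ proves (b). The last assertion follows as in Section 3.2 and Remark 1. ⋆

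## References

N. Amenta (1994), "Helly-type theorems and generalized linear programming," *Discrete and Computational Geometry*, vol. 12, pp. 241–261.

G.O. Berger (2025), "Improved compression bounds for scenario decision making," arXiv:2501.08884.

O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy (2020), "Proper learning, Helly number, and an optimal SVM bound," *Proc. Conference on Learning Theory*, arXiv:2005.11818.

G. Calafiore (2010), "Random convex programs," *SIAM J. on Optimization*, vol. 20, pp. 3427–3464.

G. Calafiore (2026), "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351.

G. Calafiore and M.C. Campi (2005), "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, vol. 102, pp. 25–46.

M.C. Campi and G. Calafiore (2004), "Decision making in an uncertain environment: the scenario-based optimization approach," in *Multiple Participant Decision Making*, Advanced Knowledge International.

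M.C. Campi and S. Garatti (2008), "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. on Optimization*, vol. 19, pp. 1211–1230.

K.L. Clarkson and P.W. Shor (1989), "Applications of random sampling in computational geometry, II," *Discrete and Computational Geometry*, vol. 4, pp. 387–421.

S. Floyd and M. Warmuth (1995), "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Machine Learning*, vol. 21, pp. 269–304.

D. Paccagnan and M. Tirlea (2026), "Preferent compression bounds are tight," arXiv:2609.36030.

J. Radon (1921), "Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten," *Mathematische Annalen*, vol. 83, pp. 113–115.

R.T. Rockafellar (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.
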